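# Satisfaction Paths of poly(1/ε) Strict Improvements in Every Bimatrix Game

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a satisfaction path, a player who is best responding stays put, while any other player may switch to anything, even to a worse strategy. We show that two players need neither harmful switches nor long paths to reach approximate equilibrium. There is an absolute constant $C$ with the following property. For $0<\epsilon\le 1/2$, in every finite two-player game with payoffs in $[0,1]$, every mixed profile is joined to an $\epsilon$-equilibrium by at most $\epsilon^{-C}$ unilateral switches, each raising the mover's payoff by at least $\epsilon^{C}$. The bound does not depend on the number of actions, and no genericity is assumed. Some games require $\Omega(1/\epsilon)$ switches, and $O(\epsilon^{-1}\log(1/\epsilon))$ suffice when there is a fully mixed equilibrium. The main bound extends to two-player discounted Markov games with history-dependent policies, normalized payoffs and a fixed initial distribution. For stationary policies it fails, already in a two-state game with unequal discount factors.

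## KEYWORDS

Multi-agent reinforcement learning; Satisfaction path; Better reply; Markov game

## 1 INTRODUCTION

Many algorithms in multi-agent reinforcement learning revise a strategy only when it fails to be a best response. The trajectories that such rules can produce are called satisficing or satisfaction paths [17]. From every initial profile, one of them reaches an equilibrium. This was proved for finite normal-form games by Yongacoglu et al. [16], and for Markov games by Fu et al. [8].

These theorems place no condition on a switch, and the construction in [16] deliberately allows updates that lower the mover's reward. A learner that performs policy improvement never makes such an update. This raises two questions. Can the path be made of improvements? If so, how long must it be?

In pure strategies, the first question is that of weak acyclicity. It holds in potential games [13] and in most many-player games that have a pure equilibrium [10], but it can fail even when a pure equilibrium exists [18]. Positive answers are also known for certain games with one-dimensional strategies [6, 7] and for the mixed extensions of several classes of two-player games [5]. Length bounds usually come from an exact or approximate potential [4, 13]. The Lemke–Howson paths, which need no potential, can be exponentially long [14]. We know of no earlier length bound for improving paths in arbitrary bimatrix games.

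In this work, we answer both questions for two players. Improving paths to an $\epsilon$-equilibrium always exist, with length polynomial in $1/\epsilon$ and independent of the size of the game (Theorem 2). With a fully mixed equilibrium, we determine the worst-case length up to a logarithmic factor (Theorem 3). In Markov games the main bound holds for history-dependent policies (Theorem 4), whereas stationary policies can be trapped away from equilibrium (Theorem 5).

The proof rests on a reduction to twelve strategies per player. A game that is close to a weighted potential game, to a weighted zero-sum game, or to a game in which one player has one-dimensional incentives can be handled directly. In any other game, ten strategies per player certify that none of these cases occurs. Mixtures of those strategies support short improving cycles, which can be used to steer play. The use of Lie brackets to produce preference cycles comes from Schofield's work on voting [15]; see also McKelvey [12] and, for steering no-regret learners, Zhang et al. [19].

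## 2 PRELIMINARY

A *biaffine game* is a tuple $G=(S_1,S_2,A,B)$. Each $S_i$ is a nonempty convex compact subset of a locally convex Hausdorff space. The payoffs $A,B:S_1\times S_2\to[0,1]$ are continuous and affine in each argument. Such a game has an equilibrium [9]. A $k\times k$ game is the case $S_1=S_2=\Delta_k$, the probability simplex.

**Definition 1.** *The regrets at a profile $(x,y)$ are*
$$R_1(x,y)=\max_{x'}A(x',y)-A(x,y),\qquad R_2(x,y)=\max_{y'}B(x,y')-B(x,y).$$
*The profile is an $\epsilon$-equilibrium if both are at most $\epsilon$.*

Replacing $x$ by $(1-\theta)x+\theta z$ changes every payoff by at most $\theta$. It therefore raises $R_1$ by at most $\theta$ and $R_2$ by at most $2\theta$. We use this fact, and its counterpart for player 2, without comment.

**Definition 2.** *A step changes the strategy of one player, and its gain is the resulting change in that player's payoff. An improving path is a finite sequence of steps with positive gains. Its length is the number of steps.*

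Every improving path is a satisfaction path in the sense of [8], because a best-responding player has no step of positive gain. We cannot ask it to end at an exact equilibrium: in matching pennies, a step into the equilibrium has gain zero.

Write $A(x-x',y)=A(x,y)-A(x',y)$. For a rectangle $w=(x,x';y,y')$, put
$$A[w]=A(x-x',y)-A(x-x',y'),$$
and define $B[w]$ by the same formula.

**Definition 3.** *The index of $G$ is $\kappa(G)=\min(\kappa_0,\kappa_1,\kappa_2)$, where*
$$\kappa_0=\max_{w,w'}\big|A[w]B[w']-A[w']B[w]\big|,$$
$$\kappa_1=\max_{x,x',z,z',y,y'}\big|A(x-x',y)A(z-z',y')-A(x-x',y')A(z-z',y)\big|,$$
*and $\kappa_2$ is $\kappa_1$ with the players exchanged.*

The quantity $\kappa_0$ vanishes when the two interaction terms are proportional, as in the four-cycle test for potential games [13]. The quantity $\kappa_i$, for $i=1,2$, vanishes when all payoff gradients of player $i$ lie on one line.

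We use two standard tools.

**(K)** Suppose that a family of smooth vector fields and their iterated brackets span the tangent space at a point $z$ of a $d$-dimensional manifold. Then there are fields $F_1,\dots,F_d$ in the family, and arbitrarily small $t\in\mathbb R^d$, at which
$$t\mapsto e^{t_dF_d}\circ\cdots\circ e^{t_1F_1}(z)$$
has invertible derivative. This is Krener's construction [11]; see also [1, Chapter 8].

**(S)** Sets defined by first-order formulas over the ordered field of reals are semialgebraic. A positive semialgebraic function $f$ on $(0,1/2]$ satisfies $f(\tau)\ge\tau^c$ for some $c$ and all small $\tau$. We also use the elementary dimension theory of semialgebraic sets. See [3, Chapter 2].

## 3 IMPROVING PATH THEORY

### 3.1 Games of fixed size

Let $Z=\Delta_k\times\Delta_k$, and let $d=2k-2$ be its dimension.

**Theorem 1.** *In a $k\times k$ game with $\kappa(G)>0$, there is a semialgebraic set $\Sigma$ of dimension at most $d-2$ with the following property. Every profile in the relative interior of $Z$ and outside $\Sigma$ is the start and the end of an improving path of length $2d$ in which both players move.*

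*Proof.* Let $V=\{\xi\in\mathbb R^k:\sum_j\xi_j=0\}$. At a profile $(u,v)$, let $a(v),b(u)\in V$ be the gradients of $A$ in $u$ and of $B$ in $v$. They are affine, so for some linear maps $M,N:V\to V$,
$$a(v+\eta)=a(v)+M\eta,\qquad b(u+\xi)=b(u)+N^{\top}\xi .$$
Since $\kappa_0>0$, the maps $M$ and $N$ are linearly independent. Since $\kappa_1>0$, the values of $a$ do not all lie on one line through the origin. This has three consequences.

1. For each line $\ell$ through the origin, the set $\{v:a(v)\in\ell\}$ is empty or a proper affine subspace.
2. The set $\{v:a(v)=0\}$ has codimension at least two. Indeed, if it is nonempty, the values of $a$ span the image of $M$, so $\operatorname{rank}M\ge2$.
3. If $a(v)\ne0$, some $\xi\perp a(v)$ has $M^{\top}\xi\neq0$. Otherwise the image of $M$, and hence every value of $a$, would lie in $\mathbb Ra(v)$.

The same statements hold for $b$, with $N^\top$ in the role of $M$.

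*Step 1: brackets.* For skew-symmetric maps $J,K$ on $V$, define the vector fields
$$X=(Ja(v),0),\qquad Y=(0,Kb(u)).$$
Moving along either field has gain zero for the mover. Put $\xi=Ja$ and $\eta=Kb$. Direct computation gives
$$[X,Y]=(-JM\eta,\;KN^{\top}\xi),$$
$$[X,[X,Y]]=(-2JMKN^{\top}\xi,\;0),\qquad [Y,[X,Y]]=(0,\;2KN^{\top}JM\eta).$$
Let $\Sigma$ consist of the profiles at which $a=0$, or $b=0$, or these five kinds of vectors fail to span $V\times V$ as $J,K$ vary. This set is semialgebraic.

Consider a point of $\Sigma$ with $a,b\ne0$. The vectors $Ja$ fill $a^\perp$ and the vectors $Kb$ fill $b^\perp$. So some nonzero vector of the form $(\lambda a,\mu b)$ is orthogonal to all the brackets above. For all $\xi\perp a$ and $\eta\perp b$, this gives
$$\lambda\langle\xi,M\eta\rangle=\mu\langle\xi,N\eta\rangle,\tag{1}$$
$$\lambda\,(M^{\top}\xi\wedge N^{\top}\xi)=0,\tag{2}$$
$$\mu\,(M\eta\wedge N\eta)=0.\tag{3}$$
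For (2), orthogonality reads $\lambda\langle M^\top\xi,KN^\top\xi\rangle=0$ for every skew $K$. Equation (3) is obtained in the same way.

*Step 2: the dimension of $\Sigma$.* By item 2, we may ignore points with $a=0$ or $b=0$.

Suppose first that neither $\xi\mapsto M^{\top}\xi\wedge N^{\top}\xi$ nor $\eta\mapsto M\eta\wedge N\eta$ vanishes identically. A nonzero quadratic form vanishes on at most two hyperplanes. By (2) and item 1, $\lambda\ne0$ therefore confines $v$ to a fixed union of at most two proper affine subspaces. Likewise $\mu\ne0$ confines $u$. Points with $\lambda\mu\neq0$ thus lie in a set of codimension two.

If $\mu=0$, then $v$ is confined as above. Choose $\xi$ as in item 3. Equation (1) forces $b(u)\in\mathbb RM^{\top}\xi$, which for each such $v$ confines $u$ to a proper affine subspace. The codimension is again at least two. The case $\lambda=0$ is symmetric.

Now suppose that $M^{\top}\xi\wedge N^{\top}\xi\equiv0$; the remaining case is symmetric. If $M^{\top}\xi$ and $M^{\top}\xi'$ were independent, the proportionality factors at $\xi$ and $\xi'$ would agree, as one sees by evaluating at $\xi+\xi'$. Holding $\xi$ fixed, $N^\top$ would equal a multiple of $M^\top$ on an open set, hence everywhere. This is excluded, so $M$ has rank one, and similarly so does $N$. A vector outside the kernels of $M^\top$ and $N^\top$ shows that their images coincide. Hence
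$$M\eta=\langle\psi,\eta\rangle\varphi,\qquad N\eta=\langle\psi,\eta\rangle\varphi',$$
with $\psi\neq0$ and $\varphi,\varphi'$ independent.

No value of $b$ lies in $\mathbb R\psi$, since otherwise all would. So some $\eta\perp b$ has $\langle\psi,\eta\rangle\ne0$, and (3) gives $\mu=0$. Item 3 and (1) then give $\lambda=0$, a contradiction. In all cases, $\dim\Sigma\le d-2$.

*Step 3: the cycle.* Let $z\notin\Sigma$ be an interior profile. Take $F_1,\dots,F_d$ and a small $t^0$ from (K), and set
$$\Psi(t)=e^{-t^0_1F_1}\circ\cdots\circ e^{-t^0_dF_d}\circ e^{t_dF_d}\circ\cdots\circ e^{t_1F_1}(z).$$
Then $\Psi(t^0)=z$ and $D\Psi(t^0)$ is invertible. In particular, fields of both players occur.

Each of the $2d$ factors is a step $u\mapsto u+sJa(v)$ or $v\mapsto v+sKb(u)$. Add $\theta a(v)$ or $\theta b(u)$ to that step, respectively, and call the resulting composition $\Psi_\theta$. By the implicit function theorem, for small $\theta>0$ there is $t$ near $t^0$ with $\Psi_\theta(t)=z$. All intermediate profiles are near $z$, so they lie in $Z$ and have $a,b\neq0$. The gains are $\theta|a|^2$ or $\theta|b|^2$, which are positive. ∎

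A cycle of strict improvements remains improving when its two ends are pulled slightly apart. It therefore allows a small displacement in any direction. Since $\Sigma$ has codimension two, these displacements can be chained across $Z$.

To state this, put $W_j(\tau)=\{(u,v)\in Z:u_j>1-\tau,\ v_j>1-\tau\}$.

**Lemma 1.** *Let $k=12$. There is a constant $C_0$ such that, for every $0<\tau\le1/2$, every $k\times k$ game with $\kappa(G)\ge\tau$ has a path from some point of $W_1(\tau)$ to some point of $W_2(\tau)$ of length at most $\tau^{-C_0}$, with all gains at least $\tau^{C_0}$.*

*Proof.* Let $\mathcal G_\tau$ be the compact set of these games. Call $\delta\in(0,1]$ *good for $\tau$* if every $G\in\mathcal G_\tau$ admits $p\in W_1(\tau)$ and $q\in W_2(\tau)$ such that:

> whenever $z',z''$ lie on the segment $[p,q]$ and $|z'-z''|\le\delta$, there is a path from $z'$ to $z''$ of length at most $2d$ with all gains at least $\delta$.

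We first show that a good $\delta$ exists. Fix $G\in\mathcal G_\tau$, and choose an interior point $p\in W_1(\tau)\setminus\Sigma$. The rays from $p$ through $\Sigma$ form a set of dimension at most $d-1$. So there is an interior point $q\in W_2(\tau)$ for which $[p,q]$ avoids $\Sigma$.

For $z\in[p,q]$, take the cycle given by Theorem 1. Replace each player's first strategy by its strategy in $z'$, and its last strategy by its strategy in $z''$. Both players move, so the result is a path from $z'$ to $z''$. Its gains stay bounded away from zero for $z',z''$ near $z$ and for games near $G$. By compactness of $[p,q]$, one value of $\delta$ serves a whole neighborhood of $G$. By compactness of $\mathcal G_\tau$, one value serves all of $\mathcal G_\tau$.

Let $f(\tau)$ be the supremum of the good values. Every smaller positive value is good, and $f$ is positive and nondecreasing. Because $k$ and $d$ are fixed, goodness is a first-order property of $(\tau,\delta)$. So $f$ is semialgebraic. By (S) and monotonicity, there is $c$ such that $\delta=\tau^c$ is good for every $\tau\le1/2$.

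Finally, $Z$ has diameter $2$. Cutting $[p,q]$ into at most $\lceil2/\delta\rceil$ pieces gives a path of length at most $2d\lceil2/\delta\rceil$ with all gains at least $\delta$. ∎

### 3.2 Games of arbitrary size

Throughout this subsection, $G$ is a biaffine game and $0<\epsilon\le1/2$. We begin with games of small index.

**Lemma 2.** *If $\kappa_1\le\epsilon^2/4$ or $\kappa_2\le\epsilon^2/4$, then every profile is joined to an $\epsilon$-equilibrium by a path of length $O(\epsilon^{-1}\log(1/\epsilon))$ with all gains at least $\epsilon^2/16$.*

*Proof.* Assume $\kappa_1\le\epsilon^2/4$. Choose $x^+,x^-,y_0$ maximizing $m=A(x^+-x^-,y_0)$. If $m\le\epsilon$, then $R_1\le\epsilon$ everywhere, and it suffices for player 2 to best respond if $R_2>\epsilon$.

Otherwise, put
$$\varphi(x)=A(x-x^-,y_0)/m\in[0,1],\qquad\psi(y)=A(x^+-x^-,y)\in[-1,1].$$
Then $\varphi(x^+)=1$ and $\varphi(x^-)=0$. The definition of $\kappa_1$ gives
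$$\big|A(x'-x,y)-(\varphi(x')-\varphi(x))\psi(y)\big|\le\kappa_1/m\le\epsilon/4.\tag{4}$$

Let player 2 best respond if $R_2>\epsilon/4$. Exchanging $x^+$ and $x^-$ replaces $(\varphi,\psi)$ by $(1-\varphi,-\psi)$ and preserves (4). We may therefore assume that the current profile satisfies
$$R_2(x,y)\le\epsilon/4,\qquad\psi(y)\ge0.\tag{5}$$

While $R_1>\epsilon$, perform the following round. By (4), we have $(1-\varphi(x))\psi(y)>3\epsilon/4$. Player 1 moves to $x'=x+\frac\epsilon8(x^+-x)$, gaining at least $\frac\epsilon8\cdot\frac\epsilon2$. Now $R_2(x',y)\le\epsilon/2$. Let $y'$ be a best response to $x'$.

- If $R_2(x',y)\le\epsilon/4$, player 2 stays, and (5) holds again.
- If $R_2(x',y)>\epsilon/4$ and $\psi(y')\ge0$, player 2 moves to $y'$, and (5) holds again.
- Otherwise, player 2 moves to the point of $[y,y']$ where $\psi=0$. This point is at least a fraction $3\epsilon/8$ of the way to $y'$, so the gain is at least $3\epsilon^2/32$. There $R_2\le\epsilon/2$, and $R_1\le\epsilon/4$ by (4), so the path ends.

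Each round multiplies $1-\varphi(x)$ by $1-\epsilon/8$, and a round starts only if $1-\varphi(x)>3\epsilon/4$. This bounds the length. ∎

**Lemma 3.** *Let $e=\epsilon^2/128$. If $\kappa_0\le e^2$, then every profile is joined to an $\epsilon$-equilibrium by a path of length $O(1/\epsilon)$ with all gains at least $e$.*

*Proof.* Exchanging the players if necessary, assume that $m=\max_w|A[w]|\ge\max_w|B[w]|$. If $m\le e$, put $c=0$. Otherwise put $c=B[w_0]/A[w_0]$, where $|A[w_0]|=m$. In both cases $|c|\le1$, and $|B[w]-cA[w]|\le e$ for every $w$.

Fix $x^0\in S_1$ and define
$$\Phi(x,y)=cA(x-x^0,y)+B(x^0,y)\in[-1,2].$$
A step of player 1 changes $\Phi$ by exactly $c$ times its gain. A step of player 2 changes $\Phi$ by its gain, up to an error of at most $e$.

*Case $c\ge0$.* As long as some player has regret above $\epsilon$, let one such player best respond. The movers alternate. Player 1 never lowers $\Phi$, and each step of player 2 raises it by at least $\epsilon/2$. The process stops within $12/\epsilon+1$ steps.

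*Case $c<0$.* Player 1 now minimizes $\Phi$, and any decrease that it causes yields a gain at least as large. Let $(x^*,y^*)$ be a saddle point of $\Phi$, with value $\nu$. At this profile, $R_1=0$ and $R_2\le e$. Put
$$\underline\Phi(y)=\min_x\Phi(x,y)\le\nu,\qquad\overline\Phi(x)=\max_y\Phi(x,y)\ge\nu,\qquad\theta=\epsilon/4 .$$
Note that $\theta^2=8e$.

First let player 2 best respond if $R_2>e$. At the resulting profile $(x,y)$ we have $\Phi\ge\overline\Phi(x)-2e\ge\nu-2e$.

Suppose that $\underline\Phi(y)\le\nu-\theta$, and let $\hat x$ attain this minimum. Player 1 moves to $(1-\theta)x^*+\theta\hat x$, which makes $\Phi\le\nu-8e$. Player 2 then moves to $y^*$, which makes $\Phi\ge\nu$. Both gains exceed $e$, and the final regrets are at most $e+2\theta\le\epsilon$.

Suppose instead that $\underline\Phi(y)>\nu-\theta$. Let player 1 best respond if $R_1>e$. At the resulting profile $(x',y)$ we have $R_1\le e$ and $\Phi\le\underline\Phi(y)+e\le\nu+e$. There are two possibilities.

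- If $\overline\Phi(x')<\nu+\theta$, then $R_2\le\overline\Phi(x')-\underline\Phi(y)+e\le2\theta+e\le\epsilon$, and the path ends.
- Otherwise, let $\hat y$ attain $\overline\Phi(x')$. Player 2 moves to $(1-\theta)y^*+\theta\hat y$, which makes $\Phi\ge\nu+8e$. Player 1 then moves to $x^*$, which makes $\Phi\le\nu$. Both gains exceed $e$, and the final regrets are at most $e+2\theta\le\epsilon$. ∎

For games of large index, we pass to a small sub-game. Here a sub-game restricts the strategies, whereas in [8] it restricts the set of players.

**Definition 4.** *Given $x_1,\dots,x_k\in S_1$ and $y_1,\dots,y_k\in S_2$, not necessarily distinct, the spanned sub-game $\tilde G$ is the $k\times k$ game with payoffs $A(x_i,y_j)$ and $B(x_i,y_j)$.*

The map $(u,v)\mapsto(\sum_iu_ix_i,\sum_jv_jy_j)$ sends a path in $\tilde G$ to a path in $G$ with the same gains.

**Theorem 2.** *There is an absolute constant $C$ such that, in every biaffine game and for every $0<\epsilon\le1/2$, every profile is joined to an $\epsilon$-equilibrium by an improving path of length at most $\epsilon^{-C}$ with all gains at least $\epsilon^{C}$.*

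*Proof.* Put $\tau=2^{-14}\epsilon^4$. If $\kappa(G)\le\tau$, then Lemma 2 or Lemma 3 applies. So assume that $\kappa(G)>\tau$.

Let $(x,y)$ be the initial profile. If it is not an $\epsilon$-equilibrium, we may assume by symmetry that $R_1(x,y)>\epsilon$. Let $x_1$ be a best response to $y$. If $R_2(x_1,y)\le\epsilon$, one step suffices. Otherwise, let $y_1$ be a best response to $x_1$. Let $(x_2,y_2)$ be an equilibrium of $G$.

The maxima defining $\kappa_0$, $\kappa_1$ and $\kappa_2$ are attained using $4$, $4$ and $2$ strategies of player 1, and $4$, $2$ and $4$ strategies of player 2. List these as $x_3,\dots,x_{12}$ and $y_3,\dots,y_{12}$. The sub-game spanned by the two lists of twelve strategies has $\kappa(\tilde G)>\tau$.

By Lemma 1, $\tilde G$ has a path from $W_1(\tau)$ to $W_2(\tau)$ of length at most $\tau^{-C_0}$ with all gains at least $\tau^{C_0}$. Map it into $G$, and let $(x',y')$ be its first profile. The strategies $x'$ and $y'$ put weight more than $1-\tau$ on $x_1$ and $y_1$. So the two steps
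$$(x,y)\to(x',y)\to(x',y')$$
have gains at least $\epsilon-\tau$ and $\epsilon-3\tau$. The last profile of the path puts weight more than $1-\tau$ on each of $x_2$ and $y_2$, so its regrets are at most $3\tau\le\epsilon$.

Since $\epsilon\le1/2$, all constant factors can be absorbed into the exponent. ∎

Theorem 2 applies in particular to every bimatrix game with payoffs in $[0,1]$. The size of the game never enters, because the steering takes place in a sub-game of fixed dimension.

### 3.3 Dependence on the accuracy

The exponent $C$ comes from (S), and we do not compute it. For games with a fully mixed equilibrium, the correct exponent of the length is one.

**Theorem 3.** *Consider finite two-player games with payoffs in $[0,1]$ that have a fully mixed equilibrium.*

*(a) For $0<\epsilon\le1/2$, every profile of such a game is joined to an $\epsilon$-equilibrium by an improving path of length at most $2\lceil(2/\epsilon)\ln(1/\epsilon)\rceil$.*

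*(b) There is $c>0$ such that, for every sufficiently small $\epsilon$, some such game with $O(\epsilon^{-1/2})$ actions has a profile from which every improving path to an $\epsilon$-equilibrium has length at least $c/\epsilon$.*

*Proof of (a).* Let $(x^*,y^*)$ be a fully mixed equilibrium, and put $n=\lceil(2/\epsilon)\ln(1/\epsilon)\rceil$. Generate $(x^t,y^t)$ from the initial profile by repeatedly letting a player with regret above $\epsilon$ best respond. The movers alternate. If this process stops within $2n$ steps, we are done.

Otherwise, use the contracted path
$$\big(x^*+r_t(x^t-x^*),\;y^*+s_t(y^t-y^*)\big).$$
Here $r_0=s_0=1$, and each step multiplies the mover's coefficient by $1-\epsilon/2$.

The function $\alpha(x,y)=A(x-x^*,y)\le1$ vanishes when $x=x^*$ or $y=y^*$. Its value at the contracted profile is therefore $r_ts_t\,\alpha(x^t,y^t)$. A step of player 1 on the contracted path has gain
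$$r_ts_t\big[(1-\epsilon/2)\,\alpha(x^{t+1},y^t)-\alpha(x^t,y^t)\big]\ge r_ts_t\,\epsilon/2>0,$$
and the same holds for player 2.

After $2n$ steps, $r_t,s_t\le\epsilon$. Since $A(\cdot,y^*)$ and $B(x^*,\cdot)$ are constant, we then have $R_1\le s_t$ and $R_2\le r_t$.

*Proof of (b).* Both action sets are $\mathbb Z_m$, with $m$ large. Put $\omega=2\pi/m$ and $L=360$. For actions $i,j$, let $t\in(-m/2,m/2]$ represent $i-j$. Before normalization, the payoffs are
$$A=\cos\omega t+D(t),\qquad B=\cos\omega t-D(t),\qquad D(t)=\omega^2\max(-L,\min(L,t)).$$
The game is circulant, so the uniform profile is an equilibrium. Let $\Phi(x,y)=\mathbb E\cos\omega t$. An improving step lowers $\Phi$ by less than $2L\omega^2$.

We claim that every $\omega^2/4$-equilibrium has $\Phi<1/2$. Suppose that one has $\Phi\ge1/2$. Regard actions as $m$th roots of unity, and let $\bar x,\bar y\in\mathbb C$ be the means of the two strategies. Then $\Phi\le|\bar x||\bar y|$, and
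$$|\bar y|-\omega^2/8\le\max_i\Phi(i,y)\le\Phi+2L\omega^2+\omega^2/4.$$
The same bound holds for $\bar x$. With $\delta=3L\omega^2$, we obtain $\Phi\le(\Phi+\delta)^2$, and hence $1-\Phi\le2\delta+2\delta^2\le3\delta$.

Since $1-\cos\omega t\ge\omega^2t^2/5$, it follows that $\mathbb Et^2\le45L$. By Markov's inequality,
$$\Pr(|t|\ge L)\le1/8,\qquad\Pr(|t|>m/2-2)=O(m^{-2}).$$

Consider, for each player, the deviation that adds $1$ to its action. The two gains sum to
$$\mathbb E\big[\cos\omega(t+1)+\cos\omega(t-1)-2\cos\omega t\big]+\mathbb E\big[D(t+1)-D(t-1)\big].$$
The first term is at least $-\omega^2$. The quantity $D(t+1)-D(t-1)$ equals $2\omega^2$ for $|t|<L$, is nonnegative for $|t|\le m/2-2$, and is always at least $-2L\omega^2$. So the sum is at least $(3/4-o(1))\,\omega^2>\omega^2/2$. This contradicts the equilibrium condition and proves the claim.

The pure profile $(0,0)$ has $\Phi=1$. From there, reaching an $\omega^2/4$-equilibrium takes at least $1/(4L\omega^2)$ steps. To finish, normalize the payoffs by $g\mapsto(g+2)/4$ and take $m=\lfloor\pi/(2\sqrt\epsilon)\rfloor$. Then $\epsilon\le\omega^2/16\le2\epsilon$ for small $\epsilon$. ∎

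### 3.4 Markov games

Take a two-player Markov game as in [8], with finite state and action sets, stage rewards $g_1,g_2$ and discount factors $\gamma_1,\gamma_2\in[0,1)$. Fix an initial state distribution. The normalized payoff of player $i$ is
$$(1-\gamma_i)\,\mathbb E\sum_{t\ge0}\gamma_i^t\,g_i^t,$$
where $g_i^t$ is its reward at time $t$. A *behavior policy* chooses an action distribution as a function of the player's observed history, which includes its own past actions. Gains and regrets refer to the normalized payoffs.

**Theorem 4.** *Suppose that the stage rewards lie in $[0,1]$ and $0<\epsilon\le1/2$. Then every pair of behavior policies is joined to an $\epsilon$-equilibrium by an improving path of behavior policies, of length at most $\epsilon^{-C}$ and with all gains at least $\epsilon^C$. Here $C$ is the constant of Theorem 2.*

*Proof.* A player's deterministic history-dependent policies form a countable product of finite sets, which is compact and metrizable. Discounting makes the payoffs continuous on pairs of such policies. Let $S_i$ be the set of probability measures on the deterministic policies of player $i$, with the weak topology. The expected payoffs define a biaffine game.

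By Kuhn's theorem for infinite-horizon games [2], each such measure is outcome-equivalent to a behavior policy, and conversely. Theorem 2 now gives the path. ∎

The bound is independent of the numbers of states and actions and of the discount factors. The initial policies may be stationary, but later ones may use memory. The next result shows that this cannot be avoided in general.

**Theorem 5.** *There are $\epsilon_0>0$, a two-player Markov game with two states and three actions per player, and a stationary profile from which no improving path of stationary policies reaches an $\epsilon_0$-equilibrium. The players have the same rewards and different discount factors.*

*Proof.* Play starts in a live state. The other state is absorbing and has reward zero. Actions lie in $\mathbb Z_3$, and the common reward in the live state is
$$g(j,j)=1,\qquad g(j+1,j)=4,\qquad g(j+2,j)=-28 .$$
Play remains in the live state exactly when the two actions are equal. Let $\gamma_1=1/2$ and $\gamma_2=7/8$.

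A stationary profile is described by the mixed actions $(x,y)$ used in the live state. Up to a positive normalizing factor, its value to player $i$ is
$$V_i(x,y)=\frac{g(x,y)}{1-\gamma_i\langle x,y\rangle}.$$
Both values have the sign of $g(x,y)$. An improving path that starts at the pure profile $(0,0)$ therefore stays in $\{g>0\}$.

Regrets are continuous, so it suffices to show that the compact set $\{g\ge0\}$ contains no equilibrium. Suppose that it contains one. The value of a mixed action is a weighted average, with positive weights, of the values of the actions in its support. Hence every action in use is optimal and has nonnegative expected reward.

The rewards in each row and each column sum to $-23$, so neither player has full support. The unique best response to row $i$ is column $i$, and the unique best response to column $j$ is row $j+1$. So neither strategy is pure, and both supports have size two.

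By cyclic symmetry, assume that $x$ has support $\{0,1\}$. Then
$$g(x,0)=x_0+4x_1,\qquad g(x,1)=x_1-28x_0,\qquad g(x,2)=4x_0-28x_1 .$$
The last two quantities have a negative sum, which leaves two possibilities for $y$.

- If $y$ has support $\{0,1\}$, then row $0$ has value at most $2y_0$, while row $1$ has value at least $4y_0+y_1$. So row $0$ is not optimal.
- If $y$ has support $\{0,2\}$, then $g(x,2)\ge0$ gives $x_0\ge7/8$. Column $0$ has value at least $1/(1-49/64)>4$, while column $2$ has value at most $4$. So column $2$ is not optimal.

Both possibilities are contradictory. ∎

In this game, the theorem of [8] still gives a stationary satisfaction path to equilibrium. By Theorem 5, every such path from $(0,0)$ must contain a simultaneous switch or a switch that does not benefit the mover. By Theorem 4, applied after rescaling the rewards, players with memory can reach approximate equilibrium with neither.

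## 4 CONCLUSION

Suppose that a game has *a*) two players, *b*) convex compact strategy sets, and *c*) continuous biaffine payoffs in $[0,1]$. Then an $\epsilon$-equilibrium can be reached from every profile by a number of strict unilateral improvements that is polynomial in $1/\epsilon$, whatever the size of the game. This covers all bimatrix games, and all finite two-player discounted Markov games with behavior policies and a fixed initial distribution. It does not extend to stationary policies in general.

The construction uses an equilibrium as its target, so it is an existence theorem and gives no efficient algorithm for finding one. We have not treated games with more players. It remains open whether length $O(\epsilon^{-1}\log(1/\epsilon))$ suffices without a fully mixed equilibrium.
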